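\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{Capacity of Vertically-Drifted First Arrival Position Channels to Within a Dimension-Free Constant under a Covariance Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the capacity of the vertically-drifted first arrival position channel under a covariance constraint. A Gaussian input is shown to lose less than one nat in total, for every dimension, transmission distance, covariance matrix and drift toward the receiver, including zero drift. In three-dimensional space it loses at most $1/4$ nat. Under an isotropic constraint we prove more. The largest loss tends to exactly $1/2$ nat as the dimension grows, and at fixed power per coordinate we find the capacity up to an error that vanishes in this limit. Below an explicit power threshold, the isotropic capacity is attained exactly by releasing molecules uniformly on one sphere, which is a circle in the three-dimensional system.
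\end{abstract}

%%--------------------------------
\section{Introduction}

In diffusion-based molecular communication (MC), a transmitter releases molecules into a fluid and a receiver detects them \cite{farsad}. An absorbing receiver can record when a molecule arrives and where it lands. The first observation leads to first arrival time channels, whose capacity is studied in \cite{srinivas,li}. The second leads to first arrival position (FAP) channels \cite{lee16,pandey}.

In $\text{D}$-dimensional space, a FAP channel has the form $\bs{Y}=\bs{X}+\bs{N}$ with vectors in $\R^d$, where $d=\text{D}-1$. It is called vertically-drifted (VDFAP) when the drift is normal to the receiver. Lo, Lee and Hsieh \cite{lo} posed the problem of finding
\begin{equation}
C=\sup_{\E[\bs{X}\bs{X}^\tsp]\preceq\Sigma} I(\bs{X};\bs{Y}),\qquad \Sigma\succ0,
\label{eq:cap}
\end{equation}
in terms of the distance $\lambda$ and the normalized drift $u$. For $d=2$ they obtained a lower bound from a VDFAP-distributed input and an upper bound from Gaussian maximum entropy; see also \cite{lee24}. These two bounds can be arbitrarily far apart. As $u\to0$, the lower one tends to zero and the upper one to infinity. The lower one also depends on $\Sigma$ only through its smallest eigenvalue.

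The closest later work is by Lee \cite{lee26}, who treats all $d$ with $u\neq0$ and $\Sigma=P\Id$. There the loss of a Gaussian input is bounded by $d\lambda/(4|u|^3P^2)$ and is shown to be $O(P^{-4})$ at fixed drift. Revealing the arrival time $T$ to the receiver also confines $C$ to an interval of length $I(T;\bs{N})<d/(4\lambda|u|)$. This length is unbounded in $d$, and is about $0.73$ nat for $d=2$ at zero drift. Pang and Zhang \cite{pang} used the same side information for the scalar zero-drift channel. For arbitrary additive noise, Zamir and Erez \cite{zamir} bound the loss of a Gaussian input by half a bit per coordinate. Optimal FAP inputs under a different constraint, on $\E\|\bs{X}\|$, are studied in \cite{rings}.

We give bounds whose gap is uniform in all the parameters, including the dimension. Let $L$ be the rate of the input $\mathcal{N}(\bs{0},\Sigma)$, an explicit integral given in \eqref{eq:lower}. For all $d\ge1$, $\lambda>0$, $u\le0$ and $\Sigma\succ0$, we prove that, in nats,
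\begin{equation}
L\;\le\; C\;\le\; L+\min\left\{1,\ \frac{d}{8\max\{1,\lambda|u|\}}\right\}.
\label{eq:main}
\end{equation}
For $\Sigma=P\Id$ we obtain three further results.
\begin{itemize}
\item The constant $1$ in \eqref{eq:main} can be replaced by $\frac12+\frac1{6d}$.
\item For fixed $P,\lambda,u$, we determine $C$ up to $o(1)$ as $d\to\infty$. It follows that $\sup_P(C-L)\to\frac12$. In particular, the constant $1$ in \eqref{eq:main} is within a factor of two of the best possible.
\item For $P$ below the explicit threshold \eqref{eq:threshold}, the uniform distribution on one sphere attains $C$ exactly.
\end{itemize}
The main step toward \eqref{eq:main} bounds $C-L$ by the error of an estimation problem. Only one scalar, the arrival time, is unknown in that problem, and this is why the gap does not grow with $d$.

Section~\ref{sec:sys} specifies the channel. Section~\ref{sec:mix} develops the properties of Gaussian mixtures that we need, and Section~\ref{sec:bounds} applies them to the capacity. Section~\ref{sec:conc} concludes. Longer calculations are in the appendices.

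%%--------------------------------
\section{System Model}
\label{sec:sys}

We adopt the model of \cite{lo}. The transmitter and the receiver are parallel hyperplanes at distance $\lambda>0$. The transmitter is transparent and selects the release position $\bs{X}$. The receiver absorbs the molecule at first contact and records only the position $\bs{Y}=\bs{X}+\bs{N}$. Molecules move independently, and $\bs{N}$ is independent of $\bs{X}$. A normalized drift $u<0$ points toward the receiver. We also allow $u=0$, for which the noise is Cauchy. Logarithms are natural, and $\kappa:=\lambda|u|$.

Conditioning on the arrival time gives the known representation \cite{lee26}
\begin{equation}
\bs{N}=\sqrt{T}\,\bs{Z},\qquad
f_T(t)=\frac{\lambda}{\sqrt{2\pi t^3}}\exp\left(-\frac{(\lambda-|u|t)^2}{2t}\right),\quad t>0,
\label{eq:model}
\end{equation}
where $\bs{Z}\sim\mathcal{N}(\bs{0},\Id)$ is independent of $T$. Here $T$ is the first passage time to level $\lambda$ of a standard Brownian motion with drift $|u|$. It is therefore stochastically largest at $u=0$, where it has the law of $\lambda^2/Z_1^2$. For $u<0$ it is inverse Gaussian, with
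\begin{equation}
\bar T:=\E[T]=\lambda/|u|,\qquad \E[1/T]=1/\bar T+1/\lambda^2 .
\label{eq:moments}
\end{equation}

The noise has a bounded density and a finite logarithmic moment. Thus $h(\bs{Y})$ is finite for every admissible input, and $I(\bs{X};\bs{Y})=h(\bs{Y})-h(\bs{N})$. Centering the input preserves both the constraint and the mutual information, so we assume $\E[\bs{X}]=\bs{0}$. The noise is rotation invariant, so we take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, with extreme eigenvalues $\sigma_{\min}$ and $\sigma_{\max}$. When $\Sigma=P\Id$, averaging over rotations shows that \eqref{eq:cap} is also the capacity under $\E\|\bs{X}\|^2\le dP$, the constraint used in \cite{lee24,lee26}.

%%--------------------------------
\section{The Gaussian Mixture Structure of VDFAP Distributions}
\label{sec:mix}

Let $\gamma_t$ be the density of $\mathcal{N}(\bs{0},\Sigma+t\Id)$. The output produced by the input $\mathcal{N}(\bs{0},\Sigma)$ has the density
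\begin{equation}
q(\bs{y})=\int_0^\infty\gamma_t(\bs{y})f_T(t)\diff t .
\label{eq:q}
\end{equation}
This is also the density of the vector $\bs{V}$ with coordinates $V_i:=\sqrt{\sigma_i+T}\,Z_i$, which we build from the \emph{same} pair $(T,\bs{Z})$ as the noise. We write
\[
\beta_i:=\frac1{\sigma_i+T},\qquad \bar\beta_i(\bs{y}):=\E[\beta_i\mid\bs{V}=\bs{y}]\in(0,1/\sigma_i).
\]

\subsection{Concavity in the Squared Coordinates}

By \eqref{eq:q}, $-\log q(\bs{y})=g(y_1^2,\dots,y_d^2)$, where
\[
g(s_1,\dots,s_d):=-\log\E\Big[\prod_{i}\sqrt{\beta_i/(2\pi)}\;e^{-\beta_is_i/2}\Big].
\]
The function $g$ is concave by H\"older's inequality. It increases in each variable, and
\begin{equation}
(\partial_i g)(y_1^2,\dots,y_d^2)=\tfrac12\bar\beta_i(\bs{y}).
\label{eq:grad}
\end{equation}
Eskenazis, Nayar and Tkocz \cite{ent} used this concavity to compare entropies of scalar Gaussian mixtures. We shall also apply it to outputs that are not Gaussian mixtures.

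\subsection{The Fisher Information Deficit}

Since $\partial_i\log q(\bs{y})=-\bar\beta_i(\bs{y})y_i$, the Fisher information of $q$ along the $i$th axis is $J_i:=\int(\partial_iq)^2/q=\E[\bar\beta_i(\bs{V})^2V_i^2]$. Define
\begin{equation}
\delta:=\frac12\sum_{i=1}^d\sigma_i\big(\E[\beta_i]-J_i\big).
\label{eq:delta}
\end{equation}
We have $\E[\beta_i^2V_i^2]=\E[\beta_i]$ and $\E[\beta_iV_i\mid\bs{V}]=\bar\beta_i(\bs{V})V_i$. Hence $\delta$ is a minimum mean-square error:
\begin{equation}
\delta=\min_{\phi_1,\dots,\phi_d}\ \frac12\sum_{i=1}^d\sigma_i\,\E\big[(\beta_iV_i-\phi_i(\bs{V}))^2\big].
\label{eq:var}
\end{equation}
The inequality $\delta\ge0$ is a known property of Gaussian mixtures \cite{eg}. We need estimates in the other direction. For all $d\ge1$, $\lambda>0$, $u\le0$ and $\Sigma\succ0$,
\begin{align}
\delta&\le\E\Big[\frac{\sigma_{\max}}{\sigma_{\max}+T}\Big]<1,\label{eq:d1}\\
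\delta&\le\frac{d}{8\max\{1,\kappa\}},\label{eq:d2}\\
\delta&\le d\,\epsilon\Big(\frac32+\log\frac1\epsilon\Big)
\quad\text{if }\ \epsilon:=\lambda\sqrt{\frac{\pi}{2\sigma_{\min}}}\le1 .\label{eq:d3}
\end{align}
The last two follow by inserting scalar estimators into \eqref{eq:var}, as carried out in Appendix~\ref{app:scalar}. For the first we use an estimator that pools all coordinates. It comes from Stein's harmonic prior \cite{stein}. When $\Sigma=P\Id$ and $d\ge3$, \eqref{eq:d1} amounts to the classical regret formula for the James--Stein estimator \cite{efron}. Risks of this kind with unequal variances are studied in \cite{maruyama}.

\begin{proof}[Proof of \eqref{eq:d1}]
If $d\le2$, take $\phi_i=0$ in \eqref{eq:var}. Now let $d\ge3$, and put
\[
m(\bs{y}):=\int_0^\infty\gamma_\tau(\bs{y})\diff\tau,\qquad \phi_i:=-\partial_i\log m .
\]
The integral converges because $\gamma_\tau\le(2\pi(\sigma_{\min}+\tau))^{-d/2}$. Each spatial derivative of $\gamma_\tau$ is bounded by $\gamma_\tau$ times a polynomial in $\|\bs{y}\|$ that does not depend on $\tau$. So we may differentiate under the integral, and the derivatives of $\log m$ grow at most polynomially.

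Fix $t>0$ and define the operator
\[
\mathcal{L}_tf:=\sum_i\big[(\sigma_i+t)\,\partial_i^2f+\partial_i(y_if)\big].
\]
Direct differentiation gives $\mathcal{L}_\tau\gamma_\tau=0$ and $\Delta\gamma_\tau=2\partial_\tau\gamma_\tau$. Therefore $\mathcal{L}_t\gamma_\tau=2(t-\tau)\partial_\tau\gamma_\tau$. Since $\tau\gamma_\tau\to0$ as $\tau\to\infty$, integration by parts in $\tau$ yields
\begin{equation}
\mathcal{L}_tm=2m-2t\gamma_0\le2m .
\label{eq:super}
\end{equation}
Let $w:=\log(m/\gamma_t)$. Substituting $m=\gamma_te^w$ gives
\[
\frac{\mathcal{L}_tm}{m}=\sum_i(\sigma_i+t)(\partial_iw)^2+\sum_i\big[(\sigma_i+t)\partial_i^2w-y_i\partial_iw\big].
\]
The second sum has mean zero under $\gamma_t$, by Gaussian integration by parts. Moreover $\partial_iw=y_i/(\sigma_i+t)-\phi_i$. Thus \eqref{eq:super} implies
\[
\sum_i(\sigma_i+t)\,\E\big[(\beta_iV_i-\phi_i(\bs{V}))^2\mid T=t\big]\le2 .
\]
Now use $\sigma_i\le(\sigma_i+t)\,\sigma_{\max}/(\sigma_{\max}+t)$, average over $T$, and apply \eqref{eq:var}.
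\end{proof}

\subsection{An Extremal Property of the Sphere}

Let $\bs{X}_*$ be uniform on the sphere of radius $\sqrt{dP}$ in $\R^d$, so that $\E[\bs{X}_*\bs{X}_*^\tsp]=P\Id$. If $G$ is concave and nondecreasing on $(0,\infty)$, then every input with $\E\|\bs{X}\|^2\le dP$ satisfies
\begin{equation}
\E\big[G(\|\bs{X}+\bs{N}\|^2)\mid T\big]\le\E\big[G(\|\bs{X}_*+\bs{N}\|^2)\mid T\big].
\label{eq:sphere}
\end{equation}

\begin{proof}
By monotone convergence applied to $G(\cdot+\eta)$ as $\eta\downarrow0$, we may assume that $G$ is bounded below. Fix $T=t$. For $v=\|\bs{x}\|^2$ and $\omega\ge0$,
\[
\E\,e^{-\omega\|\bs{x}+\sqrt t\bs{Z}\|^2}=(1+2t\omega)^{-d/2}\exp\Big(-\frac{v\omega}{1+2t\omega}\Big).
\]
Hence $\|\bs{x}+\sqrt t\bs{Z}\|^2$ has the law of $t\|\bs{Z}\|^2+S_v$, where $(S_v)_{v\ge0}$ is an independent compound Poisson process with rate $1/(2t)$ and exponential jumps of mean $2t$. Set $\tilde G(v):=\E\,G(t\|\bs{Z}\|^2+S_v)$. With $S'$ an independent copy of $S$,
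\[
\tilde G(v+v')-\tilde G(v)=\E\big[G(t\|\bs{Z}\|^2+S_v+S'_{v'})-G(t\|\bs{Z}\|^2+S_v)\big].
\]
The right side is nonnegative, and it is nonincreasing in $v$ because $G$ is concave. So $\tilde G$ is nondecreasing and concave, and Jensen's inequality gives $\E\,\tilde G(\|\bs{X}\|^2)\le\tilde G(dP)$.
\end{proof}

%%--------------------------------
\section{Bounds on the Capacity of the VDFAP Channel}
\label{sec:bounds}

Throughout this section $d\ge1$, $\lambda>0$ and $u\le0$ are arbitrary. As in the duality method \cite{lapidoth}, we use the fact that every probability density $p$ satisfies
\begin{equation}
h(\bs{Y})\le\E[-\log p(\bs{Y})],
\label{eq:gibbs}
\end{equation}
with equality only if $p$ is the density of $\bs{Y}$.

\subsection{Lower Bound}

For every $\Sigma\succ0$,
\begin{equation}
C\ \ge\ L:=-\int_{\R^d}q\log q\diff\bs{y}-h(\bs{N}).
\label{eq:lower}
\end{equation}
In the setting of \cite{lo}, namely $d=2$ and $u<0$, the entropy $h(\bs{N})$ has the closed form \cite[(16)]{lo}, and $L$ is always strictly larger than the lower bound \cite[(18)]{lo}.

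\begin{proof}
The Gaussian input is admissible and has rate $h(\bs{V})-h(\bs{N})=L$. For the comparison we follow the argument of \cite{ent}. The bound of \cite{lo} is the rate of a VDFAP input $\sqrt{T'}\bs{Z}'$ with $\E[T']=\sigma_{\min}$. Its output has the law of $\sqrt{T'+T}\,\bs{Z}$. This law is not $q$, because the two inputs differ and the characteristic function of $\bs{N}$ has no zeros. By \eqref{eq:gibbs}, Jensen's inequality in $T'$, and the monotonicity of $g$,
\[
h(\sqrt{T'+T}\,\bs{Z})<\E\,g\big(((T'+T)Z_i^2)_i\big)\le\E\,g\big(((\sigma_i+T)Z_i^2)_i\big)=h(\bs{V}).\qedhere
\]
\end{proof}

\subsection{Upper Bound}

For every $\Sigma\succ0$, with $\delta$ as in \eqref{eq:delta},
\begin{equation}
C\ \le\ L+\delta .
\label{eq:upper}
\end{equation}

\begin{proof}
Let $\bs{X}$ be centered and admissible. Then $\E[Y_i^2\mid T,\bs{Z}]\le\sigma_i+TZ_i^2=V_i^2+\sigma_i(1-Z_i^2)$. Therefore
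\begin{align*}
h(\bs{Y})&\overset{(a)}{\le}\E\,g(Y_1^2,\dots,Y_d^2)\\
&\overset{(b)}{\le}\E\,g\big((V_i^2+\sigma_i(1-Z_i^2))_i\big)\\
&\overset{(c)}{\le}h(\bs{V})+\frac12\sum_i\sigma_i\,\E\big[\bar\beta_i(\bs{V})(1-Z_i^2)\big].
\end{align*}
Step (a) is \eqref{eq:gibbs} with $p=q$. Step (b) is Jensen's inequality given $(T,\bs{Z})$, together with the monotonicity of $g$. Step (c) bounds $g$ by its tangent plane at $(V_i^2)_i$, using \eqref{eq:grad}. Now $\E[\bar\beta_i(\bs{V})]=\E[\beta_i]$. Also $Z_i^2=\beta_iV_i^2$, so conditioning on $\bs{V}$ gives
\[
\E[\bar\beta_i(\bs{V})Z_i^2]=\E[\bar\beta_i(\bs{V})^2V_i^2]=J_i .
\]
Hence $h(\bs{Y})\le h(\bs{V})+\delta$.
\end{proof}

Combining \eqref{eq:lower} and \eqref{eq:upper} with \eqref{eq:d1} and \eqref{eq:d2} proves \eqref{eq:main}. In particular, the 3D channel satisfies
\begin{equation}
0\le C-L\le\frac{1}{4\max\{1,\lambda|u|\}}\qquad\text{for every }\Sigma\succ0 .
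\end{equation}
By \eqref{eq:d1} and \eqref{eq:d3}, the gap also tends to zero as $\Sigma\to0$ and as $\sigma_{\min}/\lambda^2\to\infty$. For each $d$, the latter convergence is uniform over all $u\le0$. The earlier upper bounds remain useful alongside \eqref{eq:upper}. For example, at fixed nonzero drift and large isotropic power, the $O(P^{-4})$ estimate of \cite{lee26} is finer than \eqref{eq:d3}.

\subsection{The Sharp Constant under an Isotropic Constraint}

Let $\Sigma=P\Id$, and let $\psi$ be the digamma function. For every $P>0$,
\begin{equation}
C-L\ \le\ \frac d2\Big(\log\frac d2-\psi\Big(\frac d2\Big)\Big)\ <\ \frac12+\frac1{6d}.
\label{eq:half}
\end{equation}
Moreover, as $d\to\infty$ with $P,\lambda,u$ fixed,
\begin{align}
L&=\frac{d-2}{2}\,\E\log\Big(1+\frac PT\Big)+o(1),\label{eq:Lasym}\\
C&=\frac{d-2}{2}\,\E\log\Big(1+\frac PT\Big)+\frac12\,\E\Big[\Big(\frac{P}{P+T}\Big)^2\Big]+o(1).\label{eq:Casym}
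\end{align}
Consequently, for each $\lambda>0$ and $u\le0$,
\begin{equation}
\lim_{d\to\infty}\ \sup_{P>0}\,(C-L)=\frac12 .
\label{eq:sharp}
\end{equation}

\begin{proof}
Here $-\log q(\bs{y})=g_0(\|\bs{y}\|^2)$ with $g_0$ concave and increasing. For a constant $\xi>0$, apply \eqref{eq:gibbs} with the density $\xi^{d/2}q(\sqrt\xi\,\bs{y})$, and then Jensen's inequality given $T$:
\[
h(\bs{Y})\le\E\,g_0(\xi\|\bs{Y}\|^2)-\frac d2\log\xi\le\E\,g_0\big(\xi d(P+T)\big)-\frac d2\log\xi .
\]
Average this bound over $\xi$ distributed as $\|\bs{Z}\|^2/d$. The first term becomes $h(\bs{V})$, and $\E\log\xi=\psi(d/2)-\log(d/2)$. The standard inequality $\log x-\psi(x)<\frac1{2x}+\frac1{12x^2}$ completes the proof of \eqref{eq:half}.

The expansions \eqref{eq:Lasym} and \eqref{eq:Casym} are proved in Appendix~\ref{app:dim}. They show that the lower limit in \eqref{eq:sharp} is at least $\frac12\E[P^2/(P+T)^2]$ for every $P$, and this tends to $\frac12$ as $P\to\infty$. The upper limit is at most $\frac12$ by \eqref{eq:half}.
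\end{proof}

\subsection{Exact Capacity at Low Isotropic Power}

Let $\Sigma=P\Id$ and $M:=d+9+\lambda|u|$. If
\begin{equation}
0<P\le\frac{\lambda^2}{M\big(3+\sqrt{2M/(d+2)}\big)},
\label{eq:threshold}
\end{equation}
then the spherical input $\bs{X}_*$ achieves capacity. That is,
\begin{equation}
C=-\int_{\R^d}p_*\log p_*\diff\bs{y}-h(\bs{N}),\qquad p_*(\bs{y}):=\E\,f_{\bs{N}}(\bs{y}-\bs{X}_*).
\label{eq:exact}
\end{equation}
A single sphere is known to be optimal for Gaussian noise under a small peak constraint \cite{dytso}. No peak constraint is imposed in \eqref{eq:exact}.

\begin{proof}
Write $-\log p_*(\bs{y})=G(\|\bs{y}\|^2)$. Appendix~\ref{app:convex} shows that $G$ is concave under \eqref{eq:threshold}. It is bounded below because $p_*$ is bounded, so it is also nondecreasing. By \eqref{eq:gibbs} and \eqref{eq:sphere}, every admissible input satisfies
\[
h(\bs{Y})\le\E\,G(\|\bs{X}+\bs{N}\|^2)\le\E\,G(\|\bs{X}_*+\bs{N}\|^2)=h(\bs{X}_*+\bs{N}).\qedhere
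\]
\end{proof}

%%--------------------------------
\section{Conclusion}
\label{sec:conc}

For every covariance constraint, distance and drift $u\le0$, the VDFAP capacity lies within one nat of the Gaussian-input rate, and within $1/4$ nat in three-dimensional space. For isotropic constraints, the worst loss tends to $1/2$ nat as the dimension grows, and one sphere is exactly optimal at low power.

For general $\Sigma$, our results place the best dimension-free constant in $[\frac12,1]$ but do not determine it. We also do not claim that the 3D constant $1/4$ or the threshold \eqref{eq:threshold} is the best possible.

%%--------------------------------
%%--------------------------------
\appendices
\section{Scalar Estimates of the Fisher Information Deficit}
\label{app:scalar}

\emph{The bound $d/(8\kappa)$.} Let $u<0$ and take $\phi_i(\bs{y})=y_i/(\sigma_i+\bar T)$ in \eqref{eq:var}. By \eqref{eq:moments}, $\E[(T-\bar T)^2/T]=\bar T/\kappa$. Hence
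\[
\sigma_i\E\big[(\beta_iV_i-\phi_i(\bs{V}))^2\big]
=\frac{\sigma_i}{(\sigma_i+\bar T)^2}\,\E\Big[\frac{(T-\bar T)^2}{\sigma_i+T}\Big]
\le\frac{\sigma_i\bar T}{\kappa(\sigma_i+\bar T)^2}\le\frac1{4\kappa}.
\]

For the other bounds, put $b_i:=\sigma_i\beta_i\in(0,1)$. Given $T$, the variable $V_i/\sqrt{\sigma_i}$ is $\mathcal{N}(0,1/b_i)$. Taking $\phi_i(\bs{y})=\phi(y_i/\sqrt{\sigma_i})/\sqrt{\sigma_i}$ in \eqref{eq:var} gives
\begin{equation}
\delta\le\frac12\sum_i\E\,R(b_i),\qquad R(b):=\E\big[(bW-\phi(W))^2\big],\quad W\sim\mathcal{N}(0,1/b).
\label{eq:R}
\end{equation}

\emph{The bound $d/8$.} Choose $\phi(w)=\frac56we^{-w^2/6}$. We show that $R<\frac14$ on $(0,1]$. Put $x=3b\in(0,3]$. The identity $\E[W^2e^{-cW^2/2}]=\sqrt b\,(b+c)^{-3/2}$ gives
\[
R=\frac x3-\frac53\Big(\frac{x}{1+x}\Big)^{3/2}+\frac{25}{12}\,n(x),\qquad n(x):=\frac{\sqrt x}{(x+2)^{3/2}}.
\]
The function $(x/(1+x))^{3/2}$ is concave for $x\ge\frac14$. The maximum of $n$ is $n(1)=3^{-3/2}$, and $n''$ has the sign of $2x^2-4x-1$.

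On $[\frac12,\frac52]$, replacing $n$ by its maximum gives a convex majorant of $R$. Its endpoint values are below $0.247$ and $0.229$. On $[\frac52,3]$, $R$ itself is convex, and its endpoint values are below $0.229$ and $0.241$.

On $(0,\frac12]$, let $v=\sqrt{x/(1+x)}\le1/\sqrt3$. Then
\[
12R=\frac{4v^2}{1-v^2}-20v^3+\frac{25}{2\sqrt2}\cdot\frac{v(1-v^2)}{(1-v^2/2)^{3/2}} .
\]
The Taylor coefficients of $(1-z/2)^{-3/2}$ decrease. So all nonconstant coefficients of $(1-z)(1-z/2)^{-3/2}=1-\frac z4-\frac{9z^2}{32}-\cdots$ are negative, and the last term above is at most $8.84v-2.2v^3-2.48v^5$. The convex function $4/(1-v^2)-2.48v$ is below $5$ at both ends of $[0,1/\sqrt3]$. Therefore, with $y=v-\frac12\in[-\frac12,\frac12]$,
\begin{align*}
12R&\le8.84v+4v^2-22.2v^3+5v^4\\
&=2.9575-1.31y-y^2(21.8+12.2y-5y^2)\\
&\le2.9575-1.31y-14y^2\ \le\ 2.9575+\frac{1.31^2}{56}\ <\ 3 .
\end{align*}
This completes the proof of \eqref{eq:d2}.

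\emph{The bound \eqref{eq:d3}.} Let $\phi(w)$ be $w$ clipped to $[-c,c]$, where $c^2=2\log(1/\epsilon)$. Then
\[
R(1)=\frac{2}{\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+c)^2/2}\diff x\le e^{-c^2/2}=\epsilon .
\]
Integration by parts gives $R(b)=b+\E[\phi(W)^2-2\phi'(W)]$, and $\phi^2-2\phi'$ takes values in $[-2,c^2]$. The density of $\mathcal{N}(0,1/b)$ is at least $b$ times that of $\mathcal{N}(0,1)$, so their total variation distance is at most $1-b$. It follows that $R(b)\le\epsilon+(c^2+2)(1-b)$. Finally, comparison with zero drift gives
\[
\E[1-b_i]\le\E\Big[\frac{\lambda^2}{\lambda^2+\sigma_iZ_1^2}\Big]\le\frac1{\sqrt{2\pi}}\int_\R\frac{\lambda^2\diff z}{\lambda^2+\sigma_iz^2}\le\epsilon .
\]
Substitution into \eqref{eq:R} proves \eqref{eq:d3}.

%%--------------------------------
\section{Calculation of the Capacity in Large Dimension}
\label{app:dim}

Let $c_d:=(\pi d)^{d/2}/\Gamma(d/2)$. If $\bs{Y}$ is rotation invariant and $A=\|\bs{Y}\|^2/d$ has density $f_A$, then $\bs{Y}$ has density $f_A(a)a^{1-d/2}/c_d$, where $a=\|\bs{y}\|^2/d$. Hence
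\begin{equation}
h(\bs{Y})=h(A)+\big(\tfrac d2-1\big)\E\log A+\log c_d .
\label{eq:polar}
\end{equation}
Fix $P\ge0$. Put $K=P+T$, $b=P/K$, $\xi=\|\bs{Z}\|^2/d$, and
\[
H_d(P):=h(T)+\big(\tfrac d2-1\big)\E\log K-\tfrac12+\log c_d .
\]
For $\eta\in(0,1)$ we use the test density $k(a):=(1-\eta)f_K(a)+\frac\eta2(1+a)^{-3/2}$ on $(0,\infty)$. By \eqref{eq:model}, $f_K$ is smooth there, and $a^j|f_K^{(j)}(a)|(1+a)^{3/2}$ is bounded for $j=0,1,2$. So there is a constant $B$, independent of $d$, with
\begin{equation}
a\,|(\log k)'(a)|\le B,\qquad a^2|(\log k)''(a)|\le B .
\label{eq:k}
\end{equation}
Since $k\ge(1-\eta)f_K$, every positive random variable $A$ satisfies
\begin{equation}
\E[-\log k(A)]\le h(T)-\log(1-\eta)+B\,\E|\log(A/K)| .
\label{eq:cross}
\end{equation}

\emph{Gaussian input.} We have $\frac d2\E\log\xi\to-\frac12$ and $\E|\log\xi|\to0$. Conditioning on $\xi$ gives $h(K\xi)\ge h(T)+\E\log\xi$. In the other direction, \eqref{eq:gibbs} and \eqref{eq:cross} give $\limsup h(K\xi)\le h(T)$, because $\eta$ is arbitrary. By \eqref{eq:polar},
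\[
h(\sqrt K\bs{Z})=H_d(P)+o(1).
\]
The case $P=0$ reads $h(\bs{N})=H_d(0)+o(1)$, and subtraction gives \eqref{eq:Lasym}. To prove \eqref{eq:Casym}, it remains to show for $P>0$ that
\begin{equation}
\sup h(\bs{Y})=H_d(P)+\tfrac12\E[b^2]+o(1).
\label{eq:goal}
\end{equation}

\emph{The logarithmic moment of the spherical output.} Given $T$, the variable $\|\bs{X}_*+\bs{N}\|^2/d$ has the law of
\[
A_*:=P+2\sqrt{PT/d}\,Z_1+T\xi .
\]
Let $\alpha=A_*/K$ and condition on $T=t$. Then $\alpha$ has mean $1$ and variance $2(1-b^2)/d$, and its sixth central moment is $O(d^{-3})$. Since $\alpha\ge t(Z_2^2+\dots+Z_d^2)/(dK)$, the mean of $\alpha^{-2}$ stays bounded as $d\to\infty$. Also
\[
\Big|\log\alpha-(\alpha-1)+\tfrac12(\alpha-1)^2\Big|=\Big|\int_1^\alpha\frac{(x-1)^2}{x}\diff x\Big|\le\frac{|\alpha-1|^3}{3\min\{1,\alpha\}} .
\]
By the Cauchy--Schwarz inequality, $-\frac d2\E[\log\alpha\mid T]\to\frac12(1-b^2)$ pointwise. Jensen's inequality, and \eqref{eq:sphere} with $G=\log$ and a Gaussian input, give
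\[
0\le-\tfrac d2\E[\log\alpha\mid T]\le-\tfrac d2\E\log\xi\le1 .
\]
Dominated convergence now yields
\begin{equation}
\big(\tfrac d2-1\big)\E\log A_*=\big(\tfrac d2-1\big)\E\log K-\tfrac12+\tfrac12\E[b^2]+o(1).
\label{eq:logA}
\end{equation}
Moreover $\E|\log\alpha|\to0$, because $\E\log\alpha\to0$ and $\E(\log\alpha)_+\le\E|\alpha-1|\le\sqrt{2/d}$.

\emph{Converse.} By \eqref{eq:k}, the function $(\frac d2-1)\log a-\log k(a)$ is concave and nondecreasing once $\frac d2-1\ge B$. Apply \eqref{eq:gibbs} with the density $k(a)a^{1-d/2}/c_d$, and then \eqref{eq:sphere}. Every admissible input satisfies
\[
h(\bs{Y})\le\E[-\log k(A_*)]+\big(\tfrac d2-1\big)\E\log A_*+\log c_d .
\]
Insert \eqref{eq:cross} and \eqref{eq:logA}, let $d\to\infty$, and then let $\eta\downarrow0$. This gives the upper bound in \eqref{eq:goal}.

\emph{Achievability.} By \eqref{eq:polar} and \eqref{eq:logA}, it suffices to show that $\liminf h(A_*)\ge h(T)$. For fixed $\bs{Z}$, the derivative of $A_*$ with respect to $T$ is $\xi(1+\zeta)$, where $\zeta:=\sqrt{P/(dT)}\,Z_1/\xi$. Let $\chi$ be the indicator of $\{\zeta<-1\}$, and let $H(\chi)$ be its entropy. Given $(\bs{Z},\chi)$, the variable $T$ ranges over an interval on which $A_*$ is strictly monotone. The change-of-variables formula gives
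\[
h(A_*)\ge h(A_*\mid\bs{Z},\chi)\ge h(T)-H(\chi)+\E\log\xi+\E\log|1+\zeta| .
\]
As $\zeta\to0$ in probability, $H(\chi)\to0$. The negative part of $\log|1+\zeta|$ exceeds $\log2$ only for $\zeta\in(-\frac32,-\frac12)$. On this interval the density of $\zeta$ is bounded uniformly in $d$. Indeed, given $\bs{Z}$, the variable $\log|\zeta|$ is a translate of $-\frac12\log T$, which has a bounded density. The negative part is therefore bounded in $L^2$ and tends to zero in probability. Thus $\liminf\E\log|1+\zeta|\ge0$, and \eqref{eq:goal} follows.

%%--------------------------------
\section{Log-Convexity of the Spherical Output Density}
\label{app:convex}

We show that $\log p_*$ is convex in $s=\|\bs{y}\|^2$ under \eqref{eq:threshold}. Let $r=\sqrt{dP}$, and let $\bs{U}$ be uniform on the unit sphere. The product formula for Bessel functions \cite[Ch.~XV]{watson} states that
\[
\Omega(z):=\E\,e^{zU_1}=\prod_{k\ge1}\big(1+z^2/j_k^2\big),
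\]
where the $j_k$ are the positive zeros of the Bessel function of the first kind of order $\frac d2-1$. Put $\omega_k=r^2/j_k^2$. Comparing Taylor coefficients, with $\E[U_1^2]=1/d$ and $\E[U_1^4]=3/(d(d+2))$, gives
\begin{equation}
\sum_k\omega_k=\frac P2,\qquad\sum_k\omega_k^2=\frac{P^2}{2(d+2)} .
\label{eq:sums}
\end{equation}
Let $a=\lambda^2+r^2+s$ and $a_-=\lambda^2+(\sqrt s-r)^2$. Substituting $\theta=1/t$ in \eqref{eq:model} shows that $p_*$ is a constant multiple of $\int_0^\infty e^{\ell}\diff\theta/\theta$, where
\[
\ell=\frac{d+1}2\log\theta-\frac{a\theta}2-\frac{u^2}{2\theta}+\sum_k\log(1+\omega_k\theta^2s).
\]
The sum equals $\log\Omega(\theta r\sqrt s)$. Let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to $e^\ell\diff\theta/\theta$, and put $\mu_n=\langle\theta^n\rangle$. A dot stands for $\theta\,\partial_\theta$. Terms containing $u^2$ are absent when $u=0$. With $F:=-2\partial_s\ell$, differentiation and \eqref{eq:sums} give
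\begin{align}
4\,\partial_s^2\log p_*&=\operatorname{Var}(F)+4\langle\partial_s^2\ell\rangle\ \ge\ \operatorname{Var}(F)-\frac{2P^2}{d+2}\,\mu_4,\label{eq:second}\\
\dot F&=\theta-4\sum_k\frac{\omega_k\theta^2}{(1+\omega_k\theta^2s)^2}\ \ge\ \theta-2P\theta^2 .\label{eq:Fdot}
\end{align}

We have $0\le\Omega'/\Omega\le1$ on $[0,\infty)$, and each term $\log(1+\omega_k\theta^2s)$ is convex in $\log\theta$. Hence
\begin{equation}
-a\theta\ \le\ 2\dot\ell-(d+1)-\frac{u^2}\theta\ \le\ -a_-\theta,\qquad
-2\ddot\ell\ \le\ a\theta+\frac{u^2}{\theta}.
\label{eq:ldot}
\end{equation}
Integration by parts gives $\langle\dot Q\rangle=-\langle Q\dot\ell\rangle$ for $Q=1$, $\dot\ell$, $\theta^4$ and $F$. The boundary terms vanish because $e^\ell\le\theta^{(d+1)/2}e^{-a_-\theta/2-u^2/(2\theta)}$. We use these four choices in turn.

With $Q=1$ we get $\langle\dot\ell\rangle=0$, so $u^2\mu_{-1}\le a\mu_1$ by \eqref{eq:ldot}. With $Q=\dot\ell$ we then get $\langle\dot\ell^2\rangle=-\langle\ddot\ell\rangle\le a\mu_1$.

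With $Q=\theta^4$ we get $a_-\mu_5\le(d+9)\mu_4+u^2\mu_3$. Put $\rho=\mu_4/\mu_3$. The ratios $\mu_{n+1}/\mu_n$ increase with $n$, so $\mu_5\ge\rho^2\mu_3$, $\mu_2\le\rho\mu_1$ and $\mu_4\le\rho^3\mu_1$. Thus $a_-\rho^2\le(d+9)\rho+u^2$. Since $a_-\ge\lambda^2$, this implies
\begin{equation}
\rho\le\frac{d+9}{a_-}+\frac{|u|}{\sqrt{a_-}}\le\frac{M}{\lambda\sqrt{a_-}}\le\frac M{\lambda^2},
\qquad a_-\rho^3\le\frac{M^3}{\lambda^4}.
\label{eq:rho}
\end{equation}
In particular, $2P\rho<1$ by \eqref{eq:threshold}.

With $Q=F$, the Cauchy--Schwarz inequality and \eqref{eq:Fdot} give
\[
\operatorname{Var}(F)\ge\frac{\langle\dot F\rangle^2}{\langle\dot\ell^2\rangle}\ge\frac{\mu_1(1-2P\rho)^2}{a}.
\]
By \eqref{eq:second} and $\mu_4\le\rho^3\mu_1$, convexity follows once we check that
\begin{equation}
2P\rho+P\sqrt{\frac{2a\rho^3}{d+2}}\le1 .
\label{eq:suff}
\end{equation}

Let $x=r/\lambda$ and $c=\sqrt{2M/(d+2)}$. Condition \eqref{eq:threshold} says that $PM/\lambda^2\le1/(3+c)$. Since $x^2\le PM/\lambda^2$ and $c^2x^2\le2PM/\lambda^2$, we have $x\le1$ and $cx\le1$. Furthermore,
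\[
a=a_-+2r(\sqrt s-r)+2r^2\le a_-(1+x+2x^2)\le a_-(1+x)^2 .
\]
By \eqref{eq:rho}, the left side of \eqref{eq:suff} is therefore at most
\[
\frac{PM}{\lambda^2}\big(2+c(1+x)\big)\le\frac{PM}{\lambda^2}(3+c)\le1 .
\]
This holds for every $s\ge0$, so $\log p_*$ is convex in $s$.

\end{document}
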